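# Decentralized Neyman-Pearson Detection against KL-Penalized Evasion: Asymptotic Limits and the Value of Hidden Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intrusion detection is often performed by many sensors that exchange only a few bits. This work determines how much such a network loses against a strategic attacker who replaces the law of $n$ i.i.d. abnormal messages by an arbitrary joint law, at a Kullback-Leibler (KL) cost per message. The attacker knows the design but sees neither its randomness nor its links. The nominal laws are mutually absolutely continuous with finite divergence, and all values are limits as $n\to\infty$. At a fixed false alarm level nothing is lost: on every tree, including the tandem, three-symbol links and private coins attain the value of the centralized game. With $K$ abnormal types, $K+2$ symbols suffice. With one abnormal type, one-bit links attain the centralized value for all levels and penalties if and only if the tree has height $o(n)$. At exponentially small false alarm levels, and with one abnormal type, we find the exact value of the parallel network for deterministic, privately randomized, and secretly keyed sensors. For keyed one-bit sensors, the cost of evasion and the least favorable attack are given by a convex minorant built from the receiver operating characteristic (ROC). If the ROC is differentiable and this cost is positive, no fixed finite set of sensor rules enforces it, in contrast with the classical optimality of identical sensors.

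## I. Introduction

An intrusion detection system rarely sees all of its data in one place. Sensors inspect local traffic and forward short reports to a fusion center, often through other sensors. Classical theory measures the price of this architecture by error exponents, and the price is high. Quantization lowers the exponent of a parallel network [2], and the Bayes error of a one-bit tandem does not even decay exponentially [4]. These results concern a source that makes no attempt to hide.

Hu, Chen, and Zhu [1] formulated Neyman-Pearson (NP) detection as a game among a user ("It"), a detector ("She"), and an attacker in the middle ("He"). The attacker weighs the chance of being caught against a KL lying cost. Their detector is centralized, and they propose decentralized M-ary detection as a future direction. The basic question in that direction is how much cheaper evasion becomes when the detector is a network.

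In this work, we answer the question for large tree networks with conditionally i.i.d. messages. The attacker knows every rule and may correlate all $n$ messages. He does not observe the sensors' randomness or the symbols on the links. Let $F_0$ and $F_1$ be the normal and abnormal laws, $\alpha$ the false alarm level, and $\lambda$ the weight of the lying cost per message. The attacker can either do nothing or imitate $F_0$ exactly, so no detector can impose a loss above
$$\min\{1,\ \alpha+\lambda D(F_0\|F_1)\}.$$

We show that every tree attains this bound asymptotically, using three symbols per link and private coins. Neither quantization nor topology matters. Coins are essential, since deterministic networks can be evaded at an arbitrarily small fraction of the centralized cost. The number three is also sharp: one-bit links attain the bound for all $\alpha$ and $\lambda$ exactly when the height of the tree is $o(n)$.

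This does not contradict the data processing inequality. An error exponent accounts for unlucky coins as well as unlucky messages. The attacker can pay for unusual messages, but he cannot pay for unusual coins. Randomization that lowers the exponent can therefore raise the cost of evasion.

Decentralization does have a price when the false alarm level is $e^{-nr}$. We determine this price for the parallel network under three kinds of randomness. For one-bit sensors that share a secret key with the fusion center, we solve the resulting problem explicitly. The optimal sensors draw their thresholds at random, and for smooth models such as a Gaussian shift, no finite list of thresholds is optimal unless evasion is free.

The contributions are thus of two kinds. The first is a characterization of the networks that are as hard to evade as a centralized detector, with an extension to M-ary hypotheses. The second is the exact trade-off between the false alarm exponent and the cost of evasion in parallel networks.

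Section II formulates the game. Sections III and IV treat fixed and exponentially small false alarm levels. Section V gives a case study and Section VI concludes. Proofs are in the appendix.

### A. Related Works

Tsitsiklis [2] showed, under a moment condition, that identical deterministic sensors are asymptotically optimal for binary detection in parallel networks. Tay, Tsitsiklis, and Win showed that trees of bounded height match the parallel exponent when almost all nodes are leaves [3], and that tandems have subexponential Bayes error [4]. Cover [5] and Koplowitz [6] obtained consistent tests with a few states by waiting for rare runs. Our construction combines that idea with randomized one-bit quantization, which is familiar from distributed estimation [7]. The new requirement is that the test respond to the average log-likelihood ratio of every message sequence, however the attacker arranges it. Our one-bit converse is an adversarial counterpart of the failure of one-bit tandems under bounded likelihood ratios [8].

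Robust decentralized detection [9], [10], [11] protects against prescribed uncertainty classes, often through least favorable distributions [12]. Byzantine models [13] corrupt a fraction of the sensors. Games with a priced attacker are studied for centralized detectors in [1], [14], [15].

Two works on randomization are especially close. Modak et al. [16] separate deterministic, private, and shared randomness for a transmitter that probes an adversarial channel. We use the same three classes, and the minimax step in Theorem 3 is of the same kind as theirs. Managoli and Prabhakaran [17] study finite-state tests against an adversary who observes the state. We are not aware of earlier work that determines the KL cost of evading a network.

## II. Problem Formulation of Decentralized Detectors

The user is normal ($H_0$) or has one of $K$ abnormal types $H_1,\dots,H_K$. Under $H_j$, it produces $n$ independent messages with law $F_j$ on a measurable space $M$. Logarithms are natural, and $d(a\|u)$ is the binary KL divergence. The following assumption holds throughout.

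**Assumption 1.** The laws $F_0,\dots,F_K$ are distinct and mutually absolutely continuous, and $D_j:=D(F_0\|F_j)<\infty$.

Except in Theorem 1 and Corollary 1, we take $K=1$. We write $L=dF_1/dF_0$, and $\mathbb E_j$ for expectation under $F_j$.

### A. The Threat Model

When the type is $j\ge1$, the attacker replaces $F_j^n$ by any law $\Sigma$ on $M^n$. Against a design $\delta$ with detection rate $P_D(\delta,\Sigma)$, his loss is
$$J_j(\delta,\Sigma)=P_D(\delta,\Sigma)+\frac{\lambda}{n}D(\Sigma\|F_j^n),\qquad\lambda>0.$$
This is the objective of [1] with the lying cost measured per message. He leaves normal traffic unchanged, since against a fixed design distorting it would only add cost. He knows $\delta$, but his messages are independent of the network's randomness.

### B. Detector's Decision Rule

The network is a tree with $n$ sensors, rooted at a fusion center. Sensor $i$ sees the message $m_i$ and the symbols of its children, and sends one of $S\ge2$ symbols to its parent. The root has no message and decides, possibly at random, whether to raise an alarm. The *height* $h_n$ is the largest number of sensors on a path to the root. The parallel network has $h_n=1$ and the tandem has $h_n=n$.

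**Definition 1 (Classes of designs).** In the class *det*, the sensors are deterministic. In the class *coin*, they use independent private coins. In the class *key*, all nodes also share a finite-valued random key. For a given tree, the value of a class $\bullet$ is
$$V_n^\bullet=\sup_{\delta\in\bullet:\ P_F(\delta)\le\alpha}\ \inf_\Sigma J_1(\delta,\Sigma),$$
where $P_F$ is the probability of an alarm under $F_0^n$.

The attacks $\Sigma=F_j^n$ and $\Sigma=F_0^n$ hold every detector, even a centralized one, to
$$V_j^*=\min\{1,\ \alpha+\lambda D_j\}.\tag{1}$$

A *quantizer* is a measurable map $\gamma:M\to\{1,\dots,S\}$, and a *rule* is a Markov kernel $W$ between the same sets. We write $\gamma Q$ and $WQ$ for the output laws when the input has law $Q$.

**Proposition 1.** *Let $D^{(S)}=\sup_\gamma D(\gamma F_0\|\gamma F_1)$. On every tree, $V_n^{\rm det}\le\min\{1,\alpha+\lambda D^{(S)}\}$. For each $S$, there are pairs $(F_0,F_1)$ with $D^{(S)}/D_1$ arbitrarily small.*

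## III. Detectors at a Fixed False Alarm Level

### A. Arbitrary Trees

**Theorem 1.** *Let $S\ge K+2$, $\alpha\in(0,1)$, and $\varepsilon>0$. There is $n_0$ such that every tree with $n\ge n_0$ sensors has a private-coin design $\delta$ with $P_F(\delta)\le\alpha$ and*
$$J_j(\delta,\Sigma)\ge V_j^*-(1+\lambda)\varepsilon$$
*for all types $j\ge1$, all $\lambda>0$, and all attacks $\Sigma$.*

For $K=1$ the design works as follows. The sensors are divided into clusters. Each sensor flips a coin whose success probability is proportional to a small power of its discretized likelihood ratio. If all coins in a cluster succeed, the cluster fires with a small probability, and any firing causes an alarm. A link only needs to report "still succeeding," "failed," or "alarm." The firing probability is convex in the cluster's average log-likelihood ratio, so an uneven attack cannot lower the expected number of firings.

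**Remark.** The design does not depend on $\lambda$. Pair it with the better of the two attacks behind (1). Since the lying cost does not depend on the design, neither player can gain more than $(1+\lambda)\varepsilon$ by deviating when the detector maximizes $P_D$ subject to $P_F\le\alpha$.

The construction also handles M-ary classification, in which the root outputs a type or declares tampering.

**Corollary 1.** *Suppose that all $D(F_i\|F_j)$ are finite and $S\ge(K+2)^{K+1}$. For each $\varepsilon>0$, every sufficiently large tree has a private-coin design with two properties.*

1. *Undistorted messages of type $i$ are labeled $i$ with probability at least $1-\varepsilon$.*
2. *If the label is $i$ with probability $p$ under $\Sigma$, then $n^{-1}D(\Sigma\|F_j^n)\ge pD(F_i\|F_j)-\varepsilon$ for all $j\ne i$.*

No centralized classifier can enforce asymptotically more, as the attack $pF_i^n+(1-p)F_j^n$ shows.

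### B. One-Bit Links

**Theorem 2.** *Let $S=2$ and $K=1$, and consider any sequence of trees.*

*(a) If $h_n/n\to0$, then $V_n^{\rm coin}\to V_1^*$ for all $\alpha\in(0,1)$ and $\lambda>0$.*

*(b) There is a function $\Psi$, depending only on $F_0,F_1,\lambda$, such that $\Psi(\alpha)\to0$ as $\alpha\to0$ and, for all $n$,*
$$V_n^{\rm key}\le\Psi(\alpha)+\lambda D_1(1-h_n/n).$$

*Consequently, with private coins or with a key, one-bit links attain $V_1^*$ in the limit for all $\alpha$ and $\lambda$ if and only if $h_n=o(n)$.*

**Remark.** The value of a one-bit tandem tends to zero with $\alpha$, uniformly in $n$, while a third symbol restores the centralized value. Part (b) covers Gaussian messages, for which a one-bit tandem is consistent in the absence of an attacker [5], [8].

## IV. Detectors at an Exponentially Small False Alarm Level

### A. The Value of the Game

Let $\alpha=e^{-nr}$ with $r>0$. For a kernel $W$ with finite output, define the cost of evading $W$ by
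$$C_W(r)=\inf\{D(Q\|F_1):\ D(WQ\|WF_0)\le r\}.$$
Let $\mathcal Q_r$ be the set of laws $Q$ with $D(\gamma Q\|\gamma F_0)\le r$ for every quantizer $\gamma$. With suprema over quantizers and over rules, respectively, put
$$C^{\rm det}(r)=\sup_\gamma C_\gamma(r),\qquad C^{\rm coin}(r)=\sup_WC_W(r),\qquad C^{\rm key}(r)=\inf_{Q\in\mathcal Q_r}D(Q\|F_1).$$

**Theorem 3.** *Let $K=1$ and $\alpha=e^{-nr}$. In the parallel network, for each of the three classes,*
$$V_n^\bullet\to\min\{1,\lambda C^\bullet(r)\}.$$
*For the classes det and key, this limit also bounds $\limsup_nV_n^\bullet$ on every sequence of trees.*

### B. Equilibrium Analysis of One-Bit Sensors

Now let $S=2$, and identify a rule with the probability $\varphi(m)$ of sending 1. The nominal ROC is
$$R(u)=\max\{\mathbb E_1\varphi:\ \mathbb E_0\varphi\le u\}.$$
By Assumption 1, it is a concave increasing bijection of $[0,1]$. Define
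$$g(u)=\max\{a:\ d(a\|u)\le r\},\qquad b=g\circ R^{-1},$$
and let $T$ be the **greatest convex minorant** of $b$ on $[0,1]$.

We rank messages from most to least suspicious. With $\xi$ independent and uniform on $[0,1]$, set
$$\rho=F_1(L>L(m))+\xi F_1(L=L(m)).$$
Then $\rho$ is uniform under $F_1$, and $\{\rho\le v\}$ is the NP test with power $v$ and size $R^{-1}(v)$.

**Theorem 4.** *Let $S=2$, $K=1$, and $r>0$.*

*(a) The formula $dQ^*/dF_1=T'(\rho)$ defines a law $Q^*\in\mathcal Q_r$. It minimizes $\mathbb E_1f(dQ/dF_1)$ over $\mathcal Q_r$ for every convex $f$. In particular,*
$$C^{\rm key}(r)=\int_0^1T'(v)\ln T'(v)\,dv.\tag{2}$$

*(b) Suppose that $C^{\rm key}(r)>0$ and $D(F_1\|F_0)<\infty$. Then*
$$\pi^*(dv)\ \propto\ \frac{d\ln T'(v)}{\operatorname{logit}T(v)-\operatorname{logit}R^{-1}(v)}\tag{3}$$
*defines a probability law. It is an optimal law for a secret threshold $v$, in the sense that*
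$$\int d\big(Q(\rho\le v)\,\|\,R^{-1}(v)\big)\,\pi^*(dv)\le r\quad\Longrightarrow\quad D(Q\|F_1)\ge C^{\rm key}(r).$$

*(c) The supremum defining $C^{\rm coin}(r)$ may be restricted to the ramps*
$$\varphi_{\theta,c}=\min\{1,\max\{0,(\ln L-c)/\theta\}\},\qquad\theta>0,\ c\in\mathbb R.$$

*(d) Suppose that $R$ is differentiable on $(0,1)$ and $C^{\rm key}(r)>0$. Then every finite list of rules $W_1,\dots,W_N$ satisfies*
$$\inf\{D(Q\|F_1):\ D(W_lQ\|W_lF_0)\le r\text{ for all }l\}<C^{\rm key}(r).\tag{4}$$
*Moreover, $C^{\rm coin}(r)<C^{\rm key}(r)$.*

**Remark.** The proof shows that $\mathcal Q_r$ consists of the laws dominated by $g\circ F_0$, which is a 2-alternating capacity. A single minimizer for all $f$ is the phenomenon discovered by Huber and Strassen [12], and convex minorants play the same role in isotonic regression [18]. Here the capacity arises from the one-bit constraint and the false alarm level, without being assumed. The ramps in (c) have acceptance, uncertainty, and rejection regions, like the proactive detector of [1] and the robust test of Levy [19].

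**Remark.** The converse in Theorem 3 applies unchanged to parallel networks whose sensors select rules from a fixed list, with the left side of (4) as the cost. Under the hypotheses of (d), no key makes a finite list as costly to evade as $C^{\rm key}(r)$. Without an attacker, a list of one suffices [2].

## V. Case Study: Intrusion Detection Evasion

We use the log-in failure rates from the ROC experiment in [1], which are $0.292$ for normal users and $0.966$ for abnormal users. Each sensor in a parallel network observes two independent attempts, so its message is the number of failures $m\in\{0,1,2\}$. The table evaluates the formulas above, in nats per message.

| Detector | Cost of evasion, fixed $\alpha$ | Cost of evasion, $r=0.1$ |
|---|---|---|
| One bit, deterministic | at most 2.70 | 1.55 |
| One bit, private coins | 3.60 | at least 1.99 |
| One bit, secret key | 3.60 | 2.19 |
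| Centralized | 3.60 | 2.44 |

The entry $1.99$ comes from the ramp $\varphi(m)=m/2$. At $r=0.1$, the least favorable attack is $Q^*\approx(0.281,0.485,0.234)$. By (3), a keyed sensor reports whether both attempts failed with probability about $0.43$, and otherwise reports whether at least one failed.

For $\lambda=0.5$, the attacker evades every deterministic one-bit network at a loss of about $0.77$. Against the keyed network, evasion costs more than being caught.

## VI. Conclusion

Against a KL-penalized attacker who cannot see inside the network, hidden randomness can replace communication. At a fixed false alarm level and with one abnormal type, three symbols per link make every large tree as hard to evade as a centralized detector. One bit does so for all parameters exactly when the height is sublinear. At exponentially small levels, the parallel network has an exact single-letter value, which is explicit for keyed one-bit sensors.

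The results are asymptotic, and the $n_0$ in Theorem 1 can be very large. We have not determined the best rate of convergence, the effect of eavesdropping on the links, or the private-coin value of general trees at exponential levels.

## References

[1] Y. Hu, J. Chen, and Q. Zhu, "Game-theoretic Neyman-Pearson detection to combat strategic evasion," arXiv:2206.05276.

[2] J. N. Tsitsiklis, "Decentralized detection by a large number of sensors," *Math. Control Signals Syst.*, vol. 1, 1988.

[3] W. P. Tay, J. N. Tsitsiklis, and M. Z. Win, "Data fusion trees for detection: Does architecture matter?" *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[4] W. P. Tay, J. N. Tsitsiklis, and M. Z. Win, "On the subexponential decay of detection error probabilities in long tandems," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[5] T. M. Cover, "Hypothesis testing with finite statistics," *Ann. Math. Statist.*, vol. 40, 1969.

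[6] J. Koplowitz, "Necessary and sufficient memory size for m-hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[7] Z.-Q. Luo, "Universal decentralized estimation in a bandwidth constrained sensor network," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[8] J. D. Papastavrou and M. Athans, "Distributed detection by a large team of sensors in tandem," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 28, 1992.

[9] V. V. Veeravalli, T. Başar, and H. V. Poor, "Minimax robust decentralized detection," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[10] G. Gül, "Minimax robust decentralized detection in parallel sensor networks," arXiv:1703.07670.

[11] A. Pensia, V. Jog, and P.-L. Loh, "Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities," arXiv:2206.02765.

[12] P. J. Huber and V. Strassen, "Minimax tests and the Neyman-Pearson lemma for capacities," *Ann. Statist.*, vol. 1, 1973.

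[13] B. Kailkhura, S. Brahma, B. Dulek, Y. S. Han, and P. K. Varshney, "Distributed detection in tree networks: Byzantines and mitigation techniques," arXiv:1410.5904.

[14] S. Yasodharan and P. Loiseau, "Nonzero-sum adversarial hypothesis testing games," *NeurIPS*, 2019.

[15] K. Harris et al., "Post-training at the edge of detectability: A game-theoretic approach to fine-tuning," arXiv:2607.26358.

[16] E. Modak, N. Sangwan, M. Bakshi, B. K. Dey, and V. M. Prabhakaran, "Hypothesis testing for adversarial channels: Chernoff-Stein exponents," arXiv:2304.14166.

[17] M. A. Managoli and V. M. Prabhakaran, "Memory constrained adversarial hypothesis testing," arXiv:2605.12063.

[18] R. E. Barlow and H. D. Brunk, "The isotonic regression problem and its dual," *J. Amer. Statist. Assoc.*, vol. 67, 1972.

[19] B. C. Levy, "Robust hypothesis testing with a relative entropy tolerance," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

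[20] I. Csiszár, "Sanov property, generalized I-projection and a conditional limit theorem," *Ann. Probab.*, vol. 12, 1984.

## Appendix

### A. Preliminaries

We use the following standard facts.

- **(F1)** KL divergence is the supremum of its values on finite partitions. The set $\{Q:D(Q\|F_1)\le c\}$ is convex and weakly compact in $L^1(F_1)$.
- **(F2)** For every event $E$, $D(Q\|P)\ge Q(E)\ln(1/P(E))-\ln2$.
- **(F3)** For bounded $s$ and a half-line $H$, we have $P^n(n^{-1}\sum_is(m_i)\in H)\le\exp(-n\inf\{D(Q\|P):\mathbb E_Qs\in H\})$ [20].
- **(F4)** Every rule is a mixture of quantizers. By joint convexity, $D(WQ\|WF_0)\le r$ for every rule $W$ and every $Q\in\mathcal Q_r$.

**Lemma 1.** *Suppose that $\delta$ raises an alarm with probability at least $a$ on every message vector, and at least $1-\varepsilon$ outside a set $E$ with $F_j^n(E)\le e^{-nc}$. Then, for all $\Sigma$,*
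$$J_j(\delta,\Sigma)\ge\min\{1-\varepsilon,\ a+\lambda c\}-\lambda(\ln2)/n.$$

*Proof.* Put $p=\Sigma(E)$. Then $P_D\ge pa+(1-p)(1-\varepsilon)$, and (F2) gives $D(\Sigma\|F_j^n)\ge pnc-\ln2$. Substitute both bounds in $J_j$. ∎

**Lemma 2.** *For $c<\infty$ and $\varepsilon>0$, there is $B$ with the following property. For each $Q$ with $D(Q\|F_1)\le c$, there is $Q'$ with $dQ'/dF_0\le B$ such that*
$$D(WQ'\|WP)\le(1+\varepsilon)D(WQ\|WP)+\varepsilon$$
*for every law $P$ and every kernel $W$, including the identity.*

*Proof.* Let $E=\{dQ/dF_0>B/2\}$, so that $F_0(E)\le2/B$. Since $F_1\ll F_0$, we have $F_1(E)\to0$ uniformly in $Q$ as $B\to\infty$. By (F2), $\eta=Q(E)\to0$ uniformly as well.

Let $Q'=Q(\cdot\mid E^c)$. Its density is at most $B$ once $\eta\le1/2$. Write $Q=(1-\eta)Q'+\eta Q''$. The inequalities $WQ\ge(1-\eta)WQ'$ and $WQ\ge\eta WQ''$ give
$$D(WQ\|WP)\ge(1-\eta)\big[D(WQ'\|WP)+\ln(1-\eta)\big]+\eta\big[D(WQ''\|WP)+\ln\eta\big].$$
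Drop the last divergence and take $B$ large. ∎

### B. Proof of Proposition 1

Order the sensors so that children precede parents. The attacker can compute the inputs of sensor $i$ from his earlier messages, so he knows the quantizer $\gamma$ that it will apply. He draws $m_i$ from
$$\sum_y(\gamma F_0)(y)\,F_1(\cdot\mid\gamma=y),$$
whose divergence from $F_1$ is $D(\gamma F_0\|\gamma F_1)$. The link symbols then have their normal joint law, so $P_D\le\alpha$. By the chain rule, the total divergence is at most $nD^{(S)}$. Together with (1), this proves the bound.

For the second claim, take $M=\{0,\dots,N\}$. For $k\ge1$ put $F_0(k)=2^{-k}$ and $F_1(k)=2^{-k}e^{-2^k}$, and give the remaining masses to $0$. Then $D_1\ge N-1$. A cell containing $0$ contributes at most $\ln2$ to $D(\gamma F_0\|\gamma F_1)$, because $F_1(0)\ge1/2$. A cell with least element $k\ge1$ contributes at most $2^{1-k}(2^k+\ln2)<3$. Hence $D^{(S)}\le3S$, while $N$ is arbitrary. ∎

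### C. Proofs of Theorem 1 and Corollary 1

*Step 1: Scores.* Fix $\varepsilon\in(0,\alpha)$. By (F1), there is a finite partition, without null cells, on which the divergence $D_j'$ of $F_0$ from $F_j$ is at least $D_j-\varepsilon$ for all $j$. For $m$ in the cell $A$, put
$$x_j(m)=\ln\frac{F_j(A)}{F_0(A)}+D_j'.$$
Then $\mathbb E_0x_j=0$, and $|x_j|\le\Delta$ for some $\Delta\ge1$. Let $E_j=\{n^{-1}\sum_ix_j(m_i)<\varepsilon\}$. Since $\mathbb E_je^{D_j'-x_j}=1$, Markov's inequality gives
$$F_j^n(E_j)\le e^{-n(D_j-2\varepsilon)}.\tag{5}$$

*Step 2: The cluster test.* Put $\eta=\varepsilon/(2K)$. Choose $\beta>0$ with $\exp(-\frac\eta2e^{\beta\varepsilon/2})\le\varepsilon$, and then an integer $k\ge\max\{2,\beta^2\Delta^2\}$. Call a family of disjoint clusters of sensors *admissible* if it omits at most $\varepsilon n/(2\Delta)$ sensors and every cluster $I$ satisfies
$$|I|\ge k,\qquad w_I:=\eta e^{\beta\Delta}K^{|I|}\,|I|/n\le1.$$

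Each sensor $i\in I$ draws a label $j$ uniformly from $\{1,\dots,K\}$. It then flips a coin that succeeds with probability $\exp(\beta(x_j(m_i)-\Delta)/|I|)$. The cluster *fires* if all of its labels agree, all of its coins succeed, and one further coin with success probability $w_I$ succeeds. Given the messages, clusters fire independently with probabilities
$$p_I=\eta\,\frac{|I|}{n}\sum_{j=1}^Ke^{\beta\bar x_{j,I}},\qquad\bar x_{j,I}=\frac1{|I|}\sum_{i\in I}x_j(m_i).$$

Under $F_0^n$, Hoeffding's lemma gives $\mathbb E\,e^{\beta\bar x_{j,I}}\le e^{\beta^2\Delta^2/(2|I|)}<2$. Therefore
$$\Pr(\text{some cluster fires})\le2\eta K=\varepsilon\quad\text{under }H_0.\tag{6}$$

Now fix a message vector outside $E_j$. At least half of the sensors are covered by clusters. Their scores $x_j$ sum to at least $\varepsilon n/2$, so their average is at least $\varepsilon/2$. Jensen's inequality gives $\sum_Ip_I\ge\frac\eta2e^{\beta\varepsilon/2}$. Hence
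$$\Pr(\text{no cluster fires})\le e^{-\sum_Ip_I}\le\varepsilon\quad\text{outside }E_j.\tag{7}$$

*Step 3: Implementation on a tree.* Form clusters in advance, from the leaves upward. Each sensor hands its parent one *open group* of fewer than $k$ sensors, possibly empty. A node takes the open groups of its children, together with its own singleton if it is a sensor, and merges them one at a time. Whenever the running union reaches size $k$ or more, the node closes it as a cluster and starts a new union. The remainder is its open group, and the root discards its remainder.

All clusters have size in $[k,2k)$, and fewer than $k$ sensors are omitted. The family is therefore admissible for all large $n$, uniformly over trees.

The node that closes $I$ flips the coin $w_I$. A sensor sends "alarm" if it receives "alarm" or closes a cluster that fires. Otherwise, it sends $j$ if its open group is nonempty and all members drew label $j$ and succeeded, and it sends "failed" in every other case. These $K+2$ symbols can be computed from the incoming symbols and the node's own message and coins. By induction, the root learns whether some cluster fires.

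*Step 4: The value.* The root raises an alarm if a cluster fires, and otherwise does so with probability $\alpha-\varepsilon$. By (6), $P_F\le\alpha$. By (5), (7), and Lemma 1, for $n\ge(\ln2)/\varepsilon$,
$$J_j\ge\min\{1-\varepsilon,\ \alpha-\varepsilon+\lambda(D_j-2\varepsilon)\}-\lambda\varepsilon\ge V_j^*-3(1+\lambda)\varepsilon.$$
Rescaling $\varepsilon$ proves Theorem 1.

For Corollary 1, run $K+1$ copies of Steps 1–3, with $F_i$ as the normal law in copy $i$. Output $i$ if copy $i$ is the only one in which no cluster fires, and declare tampering otherwise. For small $\varepsilon$, (5)–(7) show that undistorted type $i$ is labeled correctly with probability at least $1-(K+1)\varepsilon-o(1)$.

If label $i$ has probability $p$ under $\Sigma$, then (7) for copy $i$ gives $\Sigma(E_j)\ge p-\varepsilon$. By (5) and (F2),
$$D(\Sigma\|F_j^n)\ge n(p-\varepsilon)\big(D(F_i\|F_j)-2\varepsilon\big)-\ln2.$$
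Rescaling $\varepsilon$ completes the proof. ∎

### D. Proof of Theorem 2

*(a)* It suffices to implement an admissible family with one-bit links. Put $N=\lceil\sqrt{nh_n}\rceil=o(n)$. Call a sensor *heavy* if its subtree has more than $N$ sensors, and *light* otherwise. Heavy sensors without heavy children have disjoint subtrees, so there are at most $n/N$ of them. Every heavy sensor lies on the path from one of these to the root. Hence there are at most $h_nn/N\le N$ heavy sensors.

At each heavy sensor and at the root, merge the entire subtrees of the light children one at a time. Close a cluster whenever the size reaches $k$ or more, and discard the remainder. Cluster sizes lie in $[k,k+N]$, and at most $k(N+1)$ sensors are omitted. Since $K=1$, the family is admissible for large $n$.

A light sensor sends the AND of its coin and its children's bits. A heavy sensor, and likewise the root, computes the OR of its heavy children's bits and the firing indicators of its own clusters. Step 4 of Appendix C now applies.

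*(b)* Fix $\varepsilon>0$, and let $Q=(1-\eta)F_1(\cdot\mid L\le B)+\eta F_0$. For large $B$ and small $\eta>0$, convexity gives $D(Q\|F_1)\le\varepsilon$. Also, $1/\Lambda\le dQ/dF_0\le\Lambda$ for some $\Lambda>1$.

The attacker sends independent messages, with law $Q$ on a longest path and law $F_0$ elsewhere. His lying cost is at most $\lambda\varepsilon+\lambda D_1(1-h_n/n)$. We bound his detection rate.

Condition on the key. The inputs from outside the path are independent and have the same laws as under $H_0$. The bits along the path, preceded by a dummy bit 0 and followed by the root's decision, thus form a Markov chain. Its transition probabilities under the attack and under $H_0$ are within a factor $\Lambda$ of each other.

Let $w=\Lambda/(1+\Lambda)$, and define $\kappa\in(0,1)$ by $(1-w)^\kappa=w$. For a bit in the chain, let $x$ be its probability of being 1 under $H_0$, and $y$ its probability of being 0 under the attack. We claim that
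$$x^\kappa+y^\kappa\ge1,\qquad(1-x)^\kappa+(1-y)^\kappa\ge1.\tag{8}$$

This holds for the dummy bit. In the induction step it is enough to prove the first inequality, since the second follows by complementing the output. Let $s$ and $t$ be the probabilities under $H_0$ of output 1 given inputs 1 and 0. Let $s'$ and $t'$ be those under the attack. The next bit has
$$x'=xs+(1-x)t,\qquad y'=(1-y)(1-s')+y(1-t').$$

Each of $(s,s')$ and $(t,t')$ lies in the quadrilateral with vertices $P_0=(0,0)$, $P_1=(1,1)$, $P_2=(1-w,w)$, and $(w,1-w)$. The function $x'^\kappa+y'^\kappa$ is concave in these pairs, so it suffices to check vertices. The last vertex can be ignored, because replacing it by $P_2$ increases neither $x'$ nor $y'$. Exchanging the two pairs replaces $(x,y)$ by $(1-x,1-y)$, which preserves (8). Six cases remain.

| $(s,s')$ | $(t,t')$ | $(x',y')$ |
|---|---|---|
| $P_0$ | $P_0$ | $(0,1)$ |
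| $P_1$ | $P_1$ | $(1,0)$ |
| $P_1$ | $P_0$ | $(x,y)$ |
| $P_2$ | $P_2$ | $(1-w,\ 1-w)$ |
| $P_2$ | $P_0$ | $((1-w)x,\ 1-w+wy)$ |
| $P_1$ | $P_2$ | $(1-w+wx,\ (1-w)y)$ |

The first three are immediate, and the fourth gives $2w\ge1$. In the last two, concavity gives
$$x'^\kappa+y'^\kappa\ge1-w+w(x^\kappa+y^\kappa)\ge1.$$
This proves (8).

Averaging over the key and using concavity, we get $P_F^\kappa+(1-P_D)^\kappa\ge1$. Therefore $P_D\le1-(1-\alpha^\kappa)^{1/\kappa}\le\alpha^\kappa/\kappa$. Writing $\kappa_\varepsilon$ for $\kappa$, we may take
$$\Psi(\alpha)=\inf_{\varepsilon>0}\{\alpha^{\kappa_\varepsilon}/\kappa_\varepsilon+\lambda\varepsilon\}.$$

Finally, suppose that $\limsup h_n/n=c>0$. Choose $\lambda\le1/D_1$, and then $\alpha$ with $\Psi(\alpha)<c\lambda D_1$. Part (b) gives $\liminf V_n^{\rm key}<\lambda D_1\le V_1^*$. Together with (a) and $V_n^{\rm coin}\le V_n^{\rm key}\le V_1^*$, this proves the equivalence. ∎

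### E. Proof of Theorem 3

*Achievability.* We may assume $C^\bullet(r)>0$. Fix $0<c<C^\bullet(r)$, and let $\mathcal A=\{Q:D(Q\|F_1)\le c\}$. We first find a kernel $W$ with finite output such that
$$D(WQ\|WF_0)>r\quad\text{for all }Q\in\mathcal A.\tag{9}$$
For det and coin, a suitable quantizer or rule exists by definition.

For key, the relatively open sets $\{Q\in\mathcal A:D(\gamma Q\|\gamma F_0)>r\}$ cover the compact set $\mathcal A$. Take a finite subcover, indexed by $\gamma_1,\dots,\gamma_N$. The function $\sum_l\pi_lD(\gamma_lQ\|\gamma_lF_0)$ is continuous, convex in $Q$, and linear in the probability vector $\pi$. By the minimax theorem, some $\pi$ makes it exceed $r$ throughout $\mathcal A$. Let the key assign independent indices $l\sim\pi$ to the sensors. The root then observes each message through the kernel $W:m\mapsto(l,\gamma_l(m))$, which satisfies (9).

By (9), the compact convex sets $\{\nu:D(\nu\|WF_0)\le r\}$ and $W\mathcal A$ are disjoint. Hence there are a score $s$, a number $t$, and $\varepsilon>0$ such that $\mathbb E_\nu s\le t$ on the first set and $\mathbb E_\nu s>t+\varepsilon$ on the second. The root raises an alarm when the average score of the $n$ outputs exceeds $t$. By (F3), $P_F\le e^{-nr}$.

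Let $\bar s(m)$ be the expected score given $m$, and let $E=\{n^{-1}\sum_i\bar s(m_i)\le t+\varepsilon\}$. By (F3), $F_1^n(E)\le e^{-nc}$. Outside $E$, Hoeffding's inequality shows that the miss probability tends to zero uniformly. Lemma 1 gives $\liminf V_n^\bullet\ge\min\{1,\lambda c\}$. Now let $c\uparrow C^\bullet(r)$.

*Converse.* Fix $0<r_1<r_2<r_3<r$ and $c>C^\bullet(r_1)$. By the definitions and Lemma 2, there is $B$ such that each rule $W$ available in the class admits a law $Q_W$ with
$$dQ_W/dF_0\le B,\qquad D(Q_W\|F_1)\le c,\qquad D(WQ_W\|WF_0)\le r_2.$$
For key, (F4) lets us use the same law for all $W$.

Order the sensors so that children precede parents. Let $W_i$ be the rule of sensor $i$, given the key and the earlier symbols. The attacker draws $m_i$ from $Q_{W_i}$. This is possible in each case claimed:

- For det, he can compute $W_i$ from his earlier messages.
- For coin in the parallel network, $W_i$ is fixed.
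- For key, the law does not depend on $W_i$.

By the chain rule, his lying cost is at most $\lambda c$.

Consider the transcript consisting of the key and the symbols $y_1,\dots,y_n$. Its log-likelihood ratio between the attack and $H_0$ is
$$Z=\sum_i\ln\frac{(W_iQ_{W_i})(y_i)}{(W_iF_0)(y_i)}.$$
Under the attack, each term has conditional mean at most $r_2$. Its conditional second moment is at most $\ln^2B+1$, since the ratio is at most $B$ and $z\ln^2z<1$ on $(0,1)$. Chebyshev's inequality for the martingale part gives $\Pr(Z>nr_3)=O(1/n)$, uniformly over designs. A change of measure yields
$$P_D\le\Pr(Z>nr_3)+e^{nr_3}P_F\to0.$$

Thus $\limsup V_n^\bullet\le\min\{1,\lambda c\}$. Each of $C_W$ and $C^{\rm key}$ is the value of a convex program, so all three functions $C^\bullet$ are convex in $r$. They are bounded by $D_1$ and hence continuous on $(0,\infty)$. Let $c\downarrow C^\bullet(r_1)$ and then $r_1\uparrow r$. ∎

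### F. Proof of Theorem 4

By joint convexity of $d$, the function $g$ is concave. It is continuous, with $g(0)=0$ and $g=1$ on $[e^{-r},1]$. On $(0,e^{-r})$ it satisfies $u<g(u)<1$ and $d(g(u)\|u)=r$, so it is differentiable there. It is also strictly concave there, because the Hessian of $d(a\|u)$ is positive definite when $a\ne u$. Considering each set together with its complement gives
$$\mathcal Q_r=\{Q:\ Q(A)\le g(F_0(A))\text{ for all measurable }A\}.$$
For $Q\in\mathcal Q_r$ and any rule $\varphi$, it follows that
$$\mathbb E_Q\varphi\le\int_0^1g(F_0(\varphi>t))\,dt\le g(\mathbb E_0\varphi).\tag{10}$$
The minorant $T$ is continuous and nondecreasing, has $T(0)=0$ and $T(1)=1$, and is locally affine where $T<b$.

*(a)* An atom of $L$ corresponds to an interval of ranks on which $R^{-1}$ is affine, so that $b$ is concave there. Replacing $T$ by its chord on this interval gives another convex minorant, so $T$ is already affine on it. Thus $T'(\rho)$ almost surely does not depend on $\xi$, and it defines a law $Q^*$ on $M$.

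We next show that $T\circ R$ is concave. At an interior point where $T\circ R=g$, a supporting line of $g$ lies above $T\circ R$. Near any other interior point, $T\circ R$ is a nondecreasing affine function of $R$, and so is concave. Hence $T\circ R$ lies locally below a line through each interior point of its graph.

A continuous function with this property is concave. Otherwise, subtracting a chord would produce a negative interior minimum. At the leftmost minimizer the line would be horizontal and the function locally constant, which is a contradiction.

Under $F_0$, the variable $U=R^{-1}(\rho)$ is uniform and $L=R'(U)$. Therefore $dQ^*/dF_0=(T\circ R)'(U)$, which is nonincreasing in $U$. For every $A$,
$$Q^*(A)\le\int_0^{F_0(A)}(T\circ R)'(u)\,du=T(R(F_0(A)))\le g(F_0(A)).$$
Thus $Q^*\in\mathcal Q_r$.

Now let $Q\in\mathcal Q_r$. Since $g(0)=0$, we have $Q\ll F_1$. Put $T_Q(v)=\min\{\mathbb E_Q\varphi:\mathbb E_1\varphi=v\}$. This function is convex, and its derivative is the quantile function of $dQ/dF_1$ under $F_1$. By (10), $T_Q(v)\le Q(\rho\le v)\le b(v)$. Hence $T_Q\le T$, with equality at 0 and 1. The Hardy-Littlewood-Pólya majorization inequality gives $\int f(T_Q')\ge\int f(T')$ for every convex $f$. This proves (a).

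*(b)* We first show that $\ln T'$ is bounded. Let $v_0=R(e^{-r})<1$. The function $(v-v_0)^+/(1-v_0)$ is a convex minorant of $b$, so $T'\le1/(1-v_0)$. For $0<u<e^{-r}$, we have $r=d(g(u)\|u)\le g(u)\ln(1/u)$, while (F2) gives $R(u)\ln(1/u)\le D(F_1\|F_0)+\ln2$. Thus $b(v)\ge a_0v$ on $[0,1]$ for some $a_0>0$, and so $T'\ge a_0$.

It follows that $\mu=d\ln T'$ is a finite measure on $(0,1)$. It is nonzero because $C^{\rm key}(r)>0$, and it is carried by $\{T=b\}$. At a point $v$ of this set, put $u=R^{-1}(v)$. Since $T(v)\le v<1$, we have $d(T(v)\|u)=r$. Let $\omega(v)$ be the denominator in (3). Convexity of $d(\cdot\|u)$ gives
$$d(a\|u)\ge r+\omega(v)(a-T(v))\quad\text{for all }a\in[0,1].\tag{11}$$
Taking $a=u$ shows that $\omega\ge r$, so $\pi^*$ is well defined.

Let $Q\ll F_1$ satisfy the hypothesis in (b), and put $G(v)=Q(\rho\le v)$. Integrating (11) with $a=G(v)$ against $\pi^*$ gives $\int(G-T)\,d\mu\le0$. Using $D(Q\|Q^*)\ge0$ and Fubini's theorem,
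$$D(Q\|F_1)\ge\mathbb E_Q\ln T'(\rho)=\ln T'(1-)-\int G\,d\mu\ge\ln T'(1-)-\int T\,d\mu=D(Q^*\|F_1).$$

*(c)* Let $u=\mathbb E_0\varphi$. We may assume $0<u<1$, since otherwise $C_\varphi(r)=0$. Lagrange duality, with $F_0$ as a strictly feasible point, gives
$$C_\varphi(r)\ge\inf\{D(Q\|F_1):\mathbb E_Q\varphi\le g(u)\}=\sup_{\theta>0}\big\{-\ln\mathbb E_1e^{-\theta\varphi}-\theta g(u)\big\}.\tag{12}$$
Equality holds if $\mathbb E_1\varphi\ge u$, because a law with $\mathbb E_Q\varphi<u$ can then be mixed with $F_1$ to reach mean $u$ at no extra cost. Complementing the bit arranges this condition without changing $C_\varphi(r)$.

Given $\theta$, choose $c$ with $\mathbb E_0\varphi_{\theta,c}=u$. The ramp minimizes $Le^{-\theta z}+\theta e^cz$ pointwise over $z\in[0,1]$. Integrating under $F_0$ gives $\mathbb E_1e^{-\theta\varphi_{\theta,c}}\le\mathbb E_1e^{-\theta\varphi}$. Applying (12) to these ramps proves (c).

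*(d)* At an interior point with $T(v)=b(v)$, we have $b(v)<1$, so $b$ is differentiable at $v$. Since $b-T$ has a minimum there, $T'(v+)\le b'(v)\le T'(v-)$. Thus the convex function $T$ has no corners, and $T'$ is continuous on $(0,1)$. It is not constant, by (2) and $C^{\rm key}(r)>0$. Hence $dQ^*/dF_1$ is not almost surely finite-valued.

Suppose that a rule $\varphi$ in the list is tight at $Q^*$, meaning that $d(\mathbb E_{Q^*}\varphi\|u)=r$ with $u=\mathbb E_0\varphi$. After complementing the bit if necessary, $\mathbb E_{Q^*}\varphi=g(u)$ and $0<u\le e^{-r}$. Equality then holds throughout (10). Strict concavity of $g$ on $(0,e^{-r})$ forces $F_0(\varphi>t)$ to be constant for almost all $t\in(0,1)$. So $\varphi$ is almost surely an indicator.

The tight rules therefore generate a finite partition. Define $Q'$ by averaging $dQ^*/dF_1$ under $F_1$ on each cell. This preserves the tight constraints, and strict convexity gives $D(Q'\|F_1)<D(Q^*\|F_1)$. For small $\eta>0$, the law $(1-\eta)Q^*+\eta Q'$ also satisfies the slack constraints, and its cost is below $C^{\rm key}(r)$. This proves (4).

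Finally, apply (4) to a single rule $\varphi$. Mix the resulting law with a small amount of $F_0$ and then use Lemma 2. We obtain $Q_\varphi$ with $dQ_\varphi/dF_0$ bounded and
$$D(Q_\varphi\|F_1)<C^{\rm key}(r),\qquad d(\mathbb E_{Q_\varphi}\varphi\,\|\,\mathbb E_0\varphi)<r.$$
The function $d$ is continuous on each set $\{(a,u):a\le Bu,\ 1-a\le B(1-u)\}$. Hence the second inequality persists, with the same $Q_\varphi$, on a weak* neighborhood of $\varphi$. The rules form a weak* compact subset of $L^\infty(F_0)$, so finitely many such neighborhoods cover them. The largest of the corresponding costs bounds $C^{\rm coin}(r)$ and is less than $C^{\rm key}(r)$. ∎
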